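# Which Work Flows Let Every Team Learn? A Characterization of Monotone Local Laws for Assign and Appraise Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assign and appraise model of Huang, Paccagnan, Mei and Bullo, team members revise their appraisals of one another by replicator dynamics and pass work along the appraisal network. We determine which work flow laws lead every strongly connected team, of any size and with a task of any size, to its optimal workload. We consider all smooth laws that are monotone in the appraisals, behave continuously as appraisals vanish, and use only a member's own appraisals and the workloads of that member and its neighbors. Such a law always succeeds if and only if it consists of two steps. First, each appraisal is divided by a common function of the appraised member's workload, which is strictly increasing and vanishes at zero. Then the flows are set by the gradient of a potential. No other law in the class always succeeds, even if performance is restricted to power laws with individual exponents. For one explicit law, started from an equal split of a unit task, we bound the learning time polynomially on every strongly connected digraph. In contrast, smooth monotone laws that ignore the recipient's workload can fail in a ring of three, even when each member has its own law.

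## I. Introduction

To divide a task well, a team has to know what its members are good at. Often nobody is given this information. It is accumulated from observed performance, stored in the members' opinions of one another, and turned into decisions about who does what. This paper is about the last step. We ask how opinions must be turned into handovers of work if the team is to find the best division of labor, whatever its skills and its network.

### A. Problem description

The assignment and appraisal (ASAP) model [1] couples two processes. Each member raises its appraisal of colleagues who perform well, and a work flow redistributes the task according to the appraisals. Performance falls with workload, so the redistribution changes what is observed next. The team learns if its workload converges to the assignment that maximizes total utility.

The model is stated with a general work flow function, and [1] analyzes two choices. The average-appraisal flow fails on some strongly connected networks [1, Lemma 11]. For the donor-controlled flow, learning is proved for two members and for rank-one appraisal matrices. For general strongly connected teams it is proved conditionally on a boundedness conjecture [1, Theorem 10].

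Behind these results lies a more basic question. Is there a decentralized work flow under which every strongly connected team learns, and what must it look like?

### B. Contributions

We answer this question for *local laws* (Definition 2). These are the smooth laws that are monotone in the appraisals, continuous as appraisals vanish, and use only a member's appraisals and the workloads in its neighborhood. The donor-controlled flow is one of them.

(i) We characterize the local laws under which all strongly connected teams learn, for all team sizes and task sizes (Theorem 4). They are exactly the gradient laws applied to the discounted appraisals $a_{ij}/\kappa(w_j)$, where $\kappa$ is strictly increasing and $\kappa(0^+)=0$. A member therefore has to know who is busy as well as who is able, and has to combine the two in a specific way.

(ii) For every such law we prove that workloads and appraisals converge from all initial states, with no boundedness hypothesis (Theorem 8).

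(iii) Consider the proportional law (4), started from an equal split of a unit task. We show that it comes within $\varepsilon$ of the optimal utility in time $O(Z^2\varepsilon^{-1}\ln(2Z/\varepsilon))$ on every strongly connected digraph (Theorem 9). Here $Z$ is the initial utility gap plus $n\ln(1/\alpha)$, and $\alpha$ is the smallest positive initial appraisal.

(iv) We show that donor control cannot be repaired by tailoring it to the team. On a ring of three with a unit task, any three smooth monotone donor-controlled laws fail for some power law performance functions (Theorem 15).

The main work is the necessity part of (i). We embed each local state in an equilibrium of some team. Stability of that team, and of long cyclic chains of its copies, forces partial differential equations on the law, which we solve.

### C. Related works

*Quantitative models of transactive memory.* Wegner's theory [2] describes a group's knowledge of its members' expertise. Mei et al. [3] modeled it by appraisal networks with centralized assignment. The closest work is [1], from which we take the appraisal dynamics, the notion of optimal workload, and the reduction by cycle constants. Both [1] and [3] analyze particular assignment rules, whereas here the rule is the unknown.

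*Flow networks and distributed optimization.* Our sufficiency proof uses an energy function of the kind familiar from proportional-integral and passivity-based control of flow networks [4], [5]. The appraisals supply the integral action and the discount supplies the proportional action. Choice rules that are gradients of convex potentials are standard in learning in games [6]. Algorithms that move work directly in response to performance differences, such as [7], lie outside the ASAP architecture, in which performance acts only through appraisals.

*Converse theorems.* Chen, Roughgarden and Valiant [8] and Gopalakrishnan, Marden and Wierman [9] characterized the cost sharing rules that guarantee a pure equilibrium in all games. We ask a question of the same type about a dynamical system. Converse passivity theorems [10], [11] deduce a dissipation inequality from stability against all passive environments. Here the uncertainty consists of the network and one static function per member, and the conclusion is a formula for the nonlinear law. The test vector in Lemma 13 uses the corrector construction from periodic homogenization [12].

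### D. Paper organization

Section II gives the model and the main theorem. Section III proves sufficiency and the time bound. Sections IV and V prove necessity. Section VI treats teams of three.

### E. Notation

We write $\mathbf 1$ for the all-ones vector, $\oslash$ for entrywise division, and $\operatorname{osc}x=\max_i x_i-\min_i x_i$. Scalar functions act on vectors entrywise. Let $\Delta_W=\{w\in\mathbb R^n_{>0}:\mathbf 1^\top w=W\}$.

For a digraph with edge set $\mathcal E$, the incidence matrix $B$ is defined by $(Bx)_{ij}=x_j-x_i$ for $(i,j)\in\mathcal E$. Thus $(B^\top c)_i$ is the net inflow of $c\in\mathbb R^{\mathcal E}$ at node $i$. We call $c$ a *circulation* if $B^\top c=0$.

## II. Problem Framework and Main Result

### A. Workload, performance, and appraisals

A *team* consists of a strongly connected digraph $G$ without loops on $n\ge2$ members, a task size $W>0$, and performance functions $p_1,\dots,p_n$. The workload is a vector $w\in\Delta_W$. In [1], $W$ is normalized to $1$.

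**Assumption 1** (Performance functions). Each $p_i:(0,W]\to(0,\infty)$ is $C^1$, strictly decreasing and integrable, and $p_i(0^+)=\infty$.

A *power law team* has $p_i(u)=s_iu^{-\gamma_i}$ with $s_i>0$ and $\gamma_i\in(0,1)$. The exponents may differ between members.

The total utility $\mathcal H(w)=\sum_i\int_0^{w_i}p_i$ is bounded and strictly concave. It has a unique maximizer $w^{\rm opt}\in\Delta_W$, which is the only point where all performances are equal.

The appraisal matrix $A$ is row-stochastic, with $a_{ij}>0$ exactly when $j=i$ or $(i,j)\in\mathcal E$. As in [1],

$$\dot a_{ij}=a_{ij}\Big(p_j(w_j)-\sum_k a_{ik}p_k(w_k)\Big).$$

We use the coordinates $\ell_{ij}=\ln(a_{ij}/a_{ii})$, which range over $\mathbb R^{\mathcal E}$. If $J_{ij}$ is the rate at which $i$ hands work to $j$, the model reads

$$\dot\ell=B\,p(w),\qquad \dot w=B^\top J(\ell,w).\tag{1}$$

For each $\ell^\circ$, the set $\{\ell^\circ+Bx:x\in\mathbb R^n\}\times\Delta_W$ is invariant. We call it the *leaf* of $\ell^\circ$. Leaves are the level sets of the cycle constants of [1, Theorem 8]. On a leaf we may take $\dot x=p(w)$, and $x$ matters only modulo $\mathbf 1$.

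### B. Local work flow laws

Each member lists its out-neighbors in some fixed order.

**Definition 2** (Local law). A *local law* is a sequence of $C^1$ maps $f^d:\mathbb R^d\times\mathbb R^{d+1}_{>0}\to\mathbb R^d_{>0}$, $d\ge1$. A member $i$ with out-neighbors $j_1,\dots,j_d$ sends

$$J_{ij_k}=f^d_k(\ell_{ij_1},\dots,\ell_{ij_d};\,w_i,w_{j_1},\dots,w_{j_d}).$$

Writing the arguments as $(\ell;u)=(\ell_1,\dots,\ell_d;u_0,\dots,u_d)$, we require two properties.

- **(L1) Monotonicity.** The Jacobian $\partial f^d/\partial\ell$ has nonpositive off-diagonal entries, positive column sums, and nonnegative row sums.
- **(L2) Vanishing appraisals.** For fixed workloads, $f^1\to0$ as $\ell\to-\infty$. Also, $f^d_k(\ell;u)\to f^1(\ell_k;u_0,u_k)$ as $\ell_m\to-\infty$ for all $m\ne k$.

By (L1), a higher appraisal of one neighbor increases the total work handed over and does not increase the flow to any other neighbor. A higher self-appraisal increases no flow. By (L2), neighbors with vanishing appraisal receive nothing and do not affect the flow to the one that remains. Together they give

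$$f^d_k(\ell;u)\le f^1(\ell_k;u_0,u_k).\tag{2}$$

Apart from smoothness, the dependence on workloads is unrestricted.

The donor-controlled flow $J_{ij}=a_{ij}w_i$ is a local law. Its Jacobian is $u_0(\operatorname{diag}(a)-aa^\top)$, where $a$ lists the appraisals of the neighbors and $\mathbf 1^\top a<1$.

### C. Main result

**Definition 3** (Learning and universality). A team *learns* from an initial state if the solution of (1) exists in $\mathbb R^{\mathcal E}\times\Delta_W$ for all $t\ge0$ and $w(t)\to w^{\rm opt}$. A law is *universal* if every team satisfying Assumption 1, for every $n$ and $W$, learns from every initial state.

**Theorem 4** (Characterization of universal laws). *For a local law, the following statements are equivalent.*

*(i) The law is universal.*

*(ii) Every power law team, for every $n$ and $W$, learns from every initial state.*

*(iii) There are $C^2$ functions $\Phi^d:\mathbb R^d\to\mathbb R$ and a strictly increasing $C^1$ function $K:(0,\infty)\to\mathbb R$ with $K(0^+)=-\infty$ such that, for all $d$,*

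$$f^d(\ell;u)=\nabla\Phi^d(\zeta),\qquad \zeta_k=\ell_k+K(u_0)-K(u_k).\tag{3}$$

With $\kappa=e^K$, the argument of the potential is

$$\zeta_{ij}=\ln\frac{a_{ij}/\kappa(w_j)}{a_{ii}/\kappa(w_i)}.$$

So workloads may enter only by discounting the appraisals. For example, $K=\ln$ and $\Phi^d(\zeta)=\ln(1+\sum_ke^{\zeta_k})$ give the *proportional law*

$$J_{ij}=\frac{a_{ij}/w_j}{\sum_{k=1}^n a_{ik}/w_k}.\tag{4}$$

It satisfies (L1) and (L2) by the same computation as the donor-controlled flow.

**Corollary 5** (Excluded laws). *A local law is not universal if it ignores the recipient's workload, if it ignores the donor's workload, or if its flows are bounded by a constant times the donor's workload.*

*Proof.* A universal law has $f^1=\phi(\ell+K(u_0)-K(u_1))$, with $\phi$ and $K$ strictly increasing. This depends on both workloads, and $f^1(0;u,u)=\phi(0)>0$ for all $u$. ∎

At any state, define

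$$R=\frac{\partial J}{\partial\ell},\qquad L=-R^{-1}\frac{\partial J}{\partial w},\qquad M=B^\top RB,\qquad C=B^\top RL.\tag{5}$$

The matrix $R$ is block diagonal, with one block per donor. By (L1) it is strictly column diagonally dominant with positive diagonal. Hence it is invertible, and it is positive definite whenever it is symmetric. Note that $\mathbf 1^\top C=0$.

**Lemma 6** (Laplacian structure). *The matrix $M$ has zero row and column sums and nonpositive off-diagonal entries, and $M_{ij}<0$ for $(i,j)\in\mathcal E$. Consequently, $x^\top Mx>0$ for nonconstant $x$, the range of $M$ is $\mathbf 1^\perp$, and every proper principal submatrix of $M$ has a nonnegative inverse.*

*Proof.* The sums vanish because $B\mathbf 1=0$. Consider donor $i$ and distinct out-neighbors $j,k$. The block of $i$ contributes an off-diagonal entry to $M_{jk}$, minus a column sum to $M_{ij}$, and minus a row sum to $M_{ji}$. So (L1) gives the signs. The remaining claims are standard properties of the Laplacian of a strongly connected, weight-balanced digraph. ∎

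## III. Stability Analysis for Discounted Gradient Laws

Suppose that a local law has the form (3). On the leaf of $\ell^\circ$, set

$$z=x-K(w),\qquad \Psi(z)=\sum_i\Phi^{d_i}\big((\ell^\circ+Bz)_i\big),\qquad V=\Psi(z)-\mathcal H(w).$$

Here $d_i$ is the out-degree of $i$, and $(\cdot)_i$ selects the edges leaving $i$.

**Lemma 7** (Energy function). *Let a local law have the form (3), with $K$ any $C^1$ function. Then*

*(i) $\dot w=\nabla\Psi(z)$ and $\dot V=-\sum_iK'(w_i)\dot w_i^2$;*

*(ii) $\Psi$ is invariant under translation by $\mathbf 1$, and on $\mathbf 1^\perp$ it is strictly convex with bounded sublevel sets.*

*Proof.* For (i), we have $\zeta=\ell^\circ+Bz$, so $\nabla\Psi(z)=B^\top J=\dot w$. Since $\dot z_i=p_i-K'(w_i)\dot w_i$ and $\nabla\mathcal H=p$, the formula for $\dot V$ follows.

For (ii), the invariance is clear. The Hessian of $\Psi$ is $M$, so Lemma 6 gives strict convexity. Fix a nonconstant $z$, put $\eta=Bz$, and let $J_e(\theta)$ be the flows at $\zeta=\ell^\circ+\theta\eta$. Then

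$$\frac{d}{d\theta}\Psi(\theta z)=\sum_e\eta_eJ_e(\theta).$$

By (2) and (L2), the terms with $\eta_e<0$ tend to zero as $\theta\to\infty$.

The set $\mathcal E^+=\{e:\eta_e>0\}$ is nonempty by strong connectivity. The total flow on $\mathcal E^+$ has derivative $\sum_{e'}\eta_{e'}\sum_{e\in\mathcal E^+}R_{ee'}$. By (L1), the inner sum is positive for $e'\in\mathcal E^+$ and nonpositive otherwise. So this total flow is positive and nondecreasing in $\theta$.

Hence the slope of $\Psi$ is eventually positive along every ray in $\mathbf 1^\perp$. A convex function with this property has bounded sublevel sets. ∎

Let $z^*$ be the minimizer of $\Psi$ on $\mathbf 1^\perp$. The state with $z=z^*$ and $w=w^{\rm opt}$ is an equilibrium, and it is the unique minimizer of $V$ on the leaf.

**Theorem 8** (Convergence for all strongly connected teams). *Let a local law satisfy Theorem 4(iii). Then every team satisfying Assumption 1 learns from every initial state. Moreover, $A(t)$ converges to a matrix with the same zero/positive pattern as $A(0)$.*

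*Proof.* Take $\ell^\circ=\ell(0)$ and work on the maximal interval of existence. Since $V$ is nonincreasing and $\mathcal H$ is bounded, Lemma 7 gives a constant $b$ with $\operatorname{osc}z(t)\le b$.

We next bound $\operatorname{osc}x$, where $x=z+K(w)$. Let $i$ index a largest entry of $x$ and $j$ a smallest. Some member has workload at least $W/n$, so

$$K(w_i)\ge K(W/n)-b,\qquad K(w_j)\le K(W)+b-\operatorname{osc}x .$$

Since $K(0^+)=-\infty$, the first inequality bounds $w_i$ away from zero. Thus $p_i(w_i)\le P$ for a constant $P$. By the second inequality, $p_j(w_j)>P$ once $\operatorname{osc}x$ exceeds a fixed threshold. Above that threshold, the upper right derivative of $\operatorname{osc}x$ is negative.

It follows that $\operatorname{osc}x$ and $\operatorname{osc}K(w)$ are bounded. So $\ell$ is bounded and $w$ stays in a compact subset of $\Delta_W$. In particular, the solution exists for all time.

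Along any solution in the $\omega$-limit set, $V$ is constant, so $K'(w_i)\dot w_i=0$ for all $i$. Then $K(w)$ is constant, and so is $w$. The derivative $\dot\ell=Bp(w)$ is therefore constant, and it vanishes because $\ell$ is bounded. Thus $w=w^{\rm opt}$. Finally, $\nabla\Psi(z)=\dot w=0$ gives $z=z^*$ modulo $\mathbf 1$. The limit set is a single point with finite $\ell$. ∎

**Theorem 9** (Polynomial learning time). *Consider the proportional law (4) and a team satisfying Assumption 1, with $W=1$ and $w(0)=\mathbf 1/n$. Let $\alpha$ be the smallest positive entry of $A(0)$, and put*

$$Z=\mathcal H(w^{\rm opt})-\mathcal H(w(0))+n\ln(1/\alpha).$$

*For $0<\varepsilon\le Z$, we have $\mathcal H(w^{\rm opt})-\mathcal H(w(T))\le\varepsilon$ whenever*

$$T\ge\frac{10Z+4Z^2\ln(Z/\varepsilon)}{\varepsilon}.$$

*Proof.* Take $\ell^\circ=\ell(0)$ and $x(0)=0$. After adding a constant,

$$\Psi(z)=\sum_i\ln\sum_ja_{ij}(0)e^{z_j-z_i},\qquad \Psi(z(0))=0 .$$

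The $i$th term plus $\ln(1/\alpha)$ is nonnegative, and it is at least $z_j-z_i$ for each edge $(i,j)$. Summing along a path from a smallest to a largest entry of $z$ gives

$$\operatorname{osc}z\le\Psi(z)+n\ln(1/\alpha).$$

Since $V$ is nonincreasing and $\Psi(z^*)\le0$, both $z(t)$ and $z^*$ have oscillation at most $Z$. So $\xi=z-z^*$ satisfies $|\xi^\top v|\le Z\|v\|_1$ for all $v\perp\mathbf 1$.

Let $E=V-\min V$, which is at least the utility gap. The last display gives $\Psi(z^*)\ge-n\ln(1/\alpha)$, so $E(0)\le Z$. By Cauchy–Schwarz, $-\dot E=\sum_i\dot w_i^2/w_i\ge\|\dot w\|_1^2$.

Put $Y=\xi^\top(w^{\rm opt}-w)+\sum_iw_i^{\rm opt}\ln w_i$. Convexity and the identity $p=\dot\xi+\dot w\oslash w$ give

$$E\le p^\top(w^{\rm opt}-w)+\xi^\top\dot w=\dot Y+2\xi^\top\dot w\le\dot Y+2Z\sqrt{-\dot E}.$$

Suppose $E(T)>\varepsilon$, so that $E>\varepsilon$ on $[0,T]$. The last term is at most $E/2-2Z^2\dot E/E$. Also $Y(T)-Y(0)\le4Z+\ln n\le5Z$, because $\alpha\le1/2$. Integration yields $T\varepsilon/2<5Z+2Z^2\ln(Z/\varepsilon)$, contrary to the choice of $T$. ∎

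## IV. Necessary Conditions at Equilibria

Lemmas 11 and 12 concern a single digraph. They use only that $J$ is $C^1$ and that $R$ is block diagonal with blocks satisfying (L1).

**Definition 10** (Balanced and robust states). A state $(\ell^*,w^*)$ is *balanced* if $B^\top J(\ell^*,w^*)=0$. A balanced state is *robust* if its matrices (5) satisfy

$$\det(s^2I+sC+MD)\ne0$$

for all complex $s$ with $\operatorname{Re}s>0$ and all positive diagonal matrices $D$.

We use the following consequence of the center-stable manifold theorem [13, Theorem III.7], in the manner of [14]. Suppose a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small enough neighborhood of the fixed point lie in a $C^1$ disc of positive codimension.

**Lemma 11** (Learning requires robustness). *Let $(\ell^*,w^*)$ be balanced, and let $W=\mathbf 1^\top w^*$.*

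*(i) If $w^{\rm opt}=w^*$ and the team learns from a state in the leaf of $\ell^*$, then $\ell(t)\to\ell^*$.*

*(ii) If $(\ell^*,w^*)$ is not robust, then some power law team with $w^{\rm opt}=w^*$ fails to learn from almost every state in this leaf.*

*Proof.* Write $\ell=\ell^*+Bx$ with $x\perp\mathbf 1$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $\dot x=\Pi p(w)$ and $\dot w=F(x,w)$, where $F(0,w^*)=0$ and $\partial F/\partial x=M$.

For (i), fix $\varepsilon>0$. For each unit vector $e\perp\mathbf 1$, the function $\theta\mapsto e^\top F(\theta e,w)$ is strictly increasing by Lemma 6. By compactness, there is $\nu>0$ such that $e^\top F(\theta e,w)\ge\nu$ for all such $e$, all $\theta\ge\varepsilon$, and all $w$ near $w^*$.

We have $w\to w^*$ and hence $\dot x\to0$. Suppose $\|x(t)\|\ge2\varepsilon$ at a sufficiently late time $t$. Then $\|x\|\ge\varepsilon$ on $[t,t+1]$, and $(x/\|x\|)^\top(w-w^*)$ increases by at least $\nu/2$ on this interval. This contradicts $w\to w^*$. So $x\to0$.

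For (ii), take $D$, $s$ and $y\ne0$ with $\operatorname{Re}s>0$ and $(s^2I+sC+MD)y=0$. Multiplying by $\mathbf 1^\top$ gives $\mathbf 1^\top y=0$. Set

$$p_i(u)=p^*(w_i^*/u)^{\gamma_i},\qquad\gamma_i=D_{ii}w_i^*/p^*,$$

with $p^*$ so large that all $\gamma_i<1$. Then $w^{\rm opt}=w^*$ and $p_i'(w_i^*)=-D_{ii}$.

The linearization on the leaf is $(x,y)\mapsto(-\Pi Dy,\;Mx-Cy)$. It has the eigenvector $(-\Pi Dy/s,\,y)$ with eigenvalue $s$. By (i), every state from which the team learns is carried into the center-stable disc by some iterate of the time-one map. That map is a $C^1$ diffeomorphism between open sets, so these states form a null set. ∎

**Lemma 12** (Symmetry and nonnegative damping). *At a robust state,*

*(i) $M$ is symmetric;*

*(ii) if $y=Mx\neq0$, and $x_iy_i>0$ whenever $y_i\ne0$, then $x^\top Cy\ge0$.*

*Proof.* Replace $D$ by $D/\varepsilon^2$ and $s$ by $s/\varepsilon$ in Definition 10. For every $\varepsilon>0$ and every positive diagonal $D$, we obtain

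$$\det(s^2I+\varepsilon sC+MD)\ne0\qquad\text{when }\operatorname{Re}s>0.\tag{6}$$

We begin with (i). If $MD$ had a nonreal eigenvalue $\mu$, then $s^2=-\mu$ would have a root with positive real part. This root would persist for small $\varepsilon$, contrary to (6). So $\lambda\mapsto\det(M-\lambda\operatorname{diag}(m))$ has only real roots for every positive vector $m$.

For $n=2$, symmetry follows from Lemma 6. Otherwise, let $T$ be a set of three nodes, and let $\hat M$ be the Schur complement of $M$ onto $T$. Let the entries of $m$ outside $T$ tend to zero. By Hurwitz's theorem, $\det(\hat M-\lambda\operatorname{diag}(m))$ has only real roots for every $m\in\mathbb R^3_{>0}$.

By Lemma 6, $\hat M$ has zero row and column sums and nonpositive off-diagonal entries. Therefore

$$\hat M=S+\beta\Theta,\qquad\Theta=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},$$

where $S$ is a symmetric Laplacian with edge weights $s_{ij}\ge|\beta|$.

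Suppose $\beta\ne0$, and take $m=(1/s_{23},1/s_{13},1/s_{12})$. Then $S=\lambda_0(\operatorname{diag}(m)-mm^\top/\mathbf 1^\top m)$ for some $\lambda_0>0$. Put $Q=\operatorname{diag}(m)^{-1/2}$. The plane orthogonal to $\sqrt m$ is invariant under $Q\hat MQ$, which acts there as $\lambda_0I$ plus a nonzero skew-symmetric map. Its eigenvalues on this plane are nonreal, a contradiction. So $\hat M$ is symmetric for every $T$.

Let $\Gamma$ be the inverse of the matrix obtained by deleting the last row and column of $M$. The $\{i,j\}$ block of $\Gamma$ is the inverse of the $\{i,j\}$ block of $\hat M$ for $T=\{i,j,n\}$. Hence $\Gamma$ is symmetric. Since $M$ has zero row and column sums, $M$ is symmetric too.

We turn to (ii). Since $\mathbf 1^\top y=0$, both $y$ and $x$ have entries of both signs. Adding a small multiple of $\mathbf 1$ to $x$ changes neither $y$ nor $x^\top Cy$, so we may assume that $x$ has no zero entry. Choose $\xi$ such that $M\xi$ has the same signs as $x$. For small $\varepsilon>0$, the vector $x+\varepsilon\xi$ lies in the open set

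$$\mathcal X=\{x:x_i(Mx)_i>0\text{ for all }i\}.$$

By continuity, it suffices to prove the inequality on a dense subset of $\mathcal X$.

The leading principal minor of order $n-1$ of $M-\operatorname{diag}(Mx\oslash x)$ is a rational function of $x$. It is nonzero at $x=\mathbf 1$, and hence on a dense subset of $\mathcal X$. Take $x$ in this subset, and put $y=Mx$ and $D=\operatorname{diag}(x\oslash y)$. Then

$$MDy=y,\qquad x^\top MD=x^\top.$$

The matrix $MD$ is similar to a symmetric matrix, and $MD-I=(M-D^{-1})D$ has rank $n-1$. So the eigenvalue $1$ is simple.

By perturbation theory for simple eigenvalues [15, Ch. II], for small complex $\theta$ the matrix $MD+\theta C$ has an analytic eigenvalue

$$\mu(\theta)=1+\theta\,\frac{x^\top Cy}{x^\top y}+O(\theta^2).$$

By the implicit function theorem, $s^2+\mu(\varepsilon s)=0$ has a solution

$$s=\mathrm i-\frac\varepsilon2\,\frac{x^\top Cy}{x^\top y}+O(\varepsilon^2).$$

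Since $x^\top y>0$, condition (6) forces $x^\top Cy\ge0$. ∎

The next lemma turns this inequality into an identity. The matrix $L$ describes how the appraisals must move to keep all flows fixed when the workloads change. The lemma says that, for a redistribution of a fixed task, this movement leaves every cycle constant unchanged.

**Lemma 13** (Cycle identity). *Suppose that every balanced state of a local law, on every strongly connected digraph, is robust. Consider a balanced state at which $R$ is symmetric. Then, for every circulation $c$, all entries of $L^\top c$ are equal.*

*Proof.* *Step 1: a spanning set of circulations.* For $\omega\in\mathbb R^{\mathcal E}$, solve $M\chi=-B^\top R\omega$, and put

$$h=\omega+B\chi,\qquad c=Rh.$$

Then $c$ is a circulation. The linear map $\omega\mapsto c$ is onto the circulations, since it sends $R^{-1}c'$ to $c'$ for each circulation $c'$. We may therefore assume that $\omega$ is the indicator of one edge $e_0=(i_0,j_0)$.

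The sum of $h$ around a directed cycle through $e_0$ is $1$, so $h\ne0$. Hence

$$\rho:=c_{e_0}=\omega^\top c=h^\top Rh>0.$$

Let $\delta=L^\top c$, and suppose for contradiction that $\delta_{i_1}<\delta_{i_2}$.

*Step 2: a chain of copies.* Form a digraph with nodes $(i,\tau)$, where $\tau\in\mathbb Z/N\mathbb Z$. For each edge $e=(i,j)$ of $G$, include an edge $(e,\tau)$ from $(i,\tau)$ to $(j,\tau+\omega_e)$. A cycle through $e_0$ lifts to a path from $(i_0,\tau)$ to $(i_0,\tau+1)$, so this digraph is strongly connected.

Give each copy of a member the workload, appraisals and neighbor order of the original. The flows are then copied as well, so the new state is balanced and hence robust. Mark its matrices with a tilde. The matrix $\tilde R$ consists of $N$ copies of $R$. Each row and column of $\tilde L$ has the same nonzero entries as the corresponding row or column of $L$, so $\|\tilde L\|_2=O(1)$. All implied constants in this proof are independent of $N$ and $\tau$.

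*Step 3: a long wave.* Fix a smooth, nonconstant, $1$-periodic function $\varphi$ such that $\varphi\ge1$ wherever $\varphi''<0$, and $\varphi\le-1$ wherever $\varphi''>0$. A triangle wave of amplitude $2$ with slightly rounded corners will do. Define

$$X_\tau=N^2\varphi(\tau/N),\qquad q_\tau=X_{\tau+1}-X_\tau,\qquad g_\tau=q_{\tau-1}-q_\tau.$$

Then $q_\tau=N\varphi'(\tau/N)+O(1)$. Also $g_\tau=-\varphi''(\theta_\tau)$ for some $\theta_\tau$ within $1/N$ of $\tau/N$. In particular,

$$g_\tau\ne0\quad\Longrightarrow\quad \operatorname{sign}(g_\tau)\,X_\tau\ge N^2-O(N).\tag{7}$$

Let $v_\tau=i_1$ if $g_\tau q_\tau>0$, and let $v_\tau=i_2$ otherwise. Define $y$ to equal $\rho g_\tau$ at the node $(v_\tau,\tau)$ and zero elsewhere. Then $\|y\|_2=O(\sqrt N)$, and $y\ne0$ for large $N$.

*Step 4: solving $\tilde Mx=y$.* Put

$$\bar x_{(i,\tau)}=X_\tau+\chi_iq_\tau,\qquad\bar c_{(e,\tau)}=c_eq_\tau.$$

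We have $(\tilde B\bar x)_{(e,\tau)}=h_eq_\tau+O(1)$. So $\tilde R\tilde B\bar x-\bar c$ has bounded entries.

Since $c$ is a circulation, $\tilde B^\top\bar c$ equals $\rho g_\tau$ at $(j_0,\tau)$ and zero elsewhere. Removing $e_0$ leaves $G$ connected as an undirected graph. We can therefore move the amount $\rho g_\tau$ from $(j_0,\tau)$ to $(v_\tau,\tau)$ by a bounded signed flow inside copy $\tau$. It follows that

$$y=\tilde M\bar x+\tilde B^\top r\qquad\text{with }\|r\|_2=O(\sqrt N).$$

Solve $\tilde M\xi=\tilde B^\top r$ with $\xi=0$ at one node. From $(\tilde B\xi)^\top\tilde R\tilde B\xi=(\tilde B\xi)^\top r$ we obtain $\|\tilde B\xi\|_2=O(\sqrt N)$. Hence $\|\xi\|_\infty\le\|\tilde B\xi\|_1=O(N)$. So $x=\bar x+\xi$ satisfies

$$\tilde Mx=y,\qquad x_{(i,\tau)}=X_\tau+O(N),\qquad\|\tilde R\tilde Bx-\bar c\|_2=O(\sqrt N).$$

By (7), the sign hypothesis of Lemma 12(ii) holds for large $N$.

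*Step 5: the damping is negative.* Node $(i,\tau)$ is seen only by donors in copies $\tau$ and $\tau-1$. Therefore $(\tilde L^\top\bar c)_{(i,\tau)}=\delta_iq_\tau+O(1)$. By the symmetry of $\tilde R$,

$$x^\top\tilde Cy=(\tilde R\tilde Bx)^\top\tilde Ly=\rho\sum_\tau\delta_{v_\tau}g_\tau q_\tau+O(N).$$

We have $g_\tau q_\tau=-N(\varphi'\varphi'')(\tau/N)+O(1)$ and $\int_0^1\varphi'\varphi''=0$. Summing the positive and negative terms separately gives

$$x^\top\tilde Cy=\frac{\rho N^2}2(\delta_{i_1}-\delta_{i_2})\int_0^1|\varphi'\varphi''|+O(N).$$

The integral is positive because $(\varphi')^2$ is not constant. So $x^\top\tilde Cy<0$ for large $N$, which contradicts Lemma 12(ii). ∎

## V. Characterization of Universal Work Flow Laws

*Proof of Theorem 4.* Theorem 8 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). By Lemma 11, every balanced state is robust, so Lemmas 12 and 13 are available.

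The map $f^1(\cdot\,;u,v)$ is an increasing diffeomorphism from $\mathbb R$ onto an interval $(0,\bar J(u,v))$, possibly unbounded. Let $\Lambda(J;u,v)$ be its inverse, which is $C^1$ on an open set of triples. Write $\Lambda_{\rm d}$ and $\Lambda_{\rm r}$ for its derivatives in the donor's workload $u$ and the recipient's workload $v$. If a donor has a single edge, the row of $L$ for that edge has entry $\Lambda_{\rm d}$ at the donor, $\Lambda_{\rm r}$ at the recipient, and zero elsewhere.

*Step 1: which flows are feasible.* Fix a directed ring, a task size $W$, and a flow level $J>0$. Let $\Omega$ be the open set of $w\in\Delta_W$ such that $J<\bar J(w_i,w_{i+1})$ for all $i$. Each $w\in\Omega$ determines a balanced state with flow $J$ on every edge, and $R$ is diagonal there. By Lemma 13, the sum

$$\sum_i\Lambda(J;w_i,w_{i+1})$$

is locally constant on $\Omega$.

We claim that $\Omega$ is empty or all of $\Delta_W$. Otherwise, follow a segment from a point of $\Omega$ to its first point $w'$ outside $\Omega$. The sum is constant along the way. Near $w'$, each term is bounded below by (L2) and continuity, so each term is bounded. Taking limits along a subsequence shows that flow $J$ is attained on every edge at $w'$. This contradicts $w'\notin\Omega$.

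Put $\bar J=\sup_u\bar J(u,u)$. Given $J<\bar J$, choose $u'$ with $J<\bar J(u',u')$. Any $u,v>0$ occur as consecutive workloads on a long enough ring with mean workload $u'$. The uniform workload on that ring lies in $\Omega$, so the claim gives $J<\bar J(u,v)$. Thus $\bar J(u,v)\ge\bar J$ for all $u,v$, and $\bar J(u,u)=\bar J$.

*Step 2: members with one neighbor.* Let $\mathcal U$ be the set of pairs $(J_1,J_2)=f^2(\ell;1,1,1)$ with $J_1+J_2<\bar J$. It is open by the inverse function theorem.

Every $J_1\in(0,\bar J)$ occurs as a first coordinate in $\mathcal U$. To see this, choose $\ell^\pm$ with $f^1(\ell^-;1,1)<J_1<f^1(\ell^+;1,1)$. For very negative $\ell_2$, the same inequalities hold for $f^2_1(\ell^\pm,\ell_2;1,1,1)$ by (L2), while $f^2_2<\bar J-J_1$ by (2). Now apply the intermediate value theorem.

Take $(J_1,J_2)\in\mathcal U$, and consider the digraph formed by the paths

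$$0\to1\to3\to5,\qquad0\to2\to4\to5,\qquad5\to0.$$

Set $w_3=u$, $w_5=v$, and all other workloads equal to $1$. By Step 1, there is a balanced state in which the three paths carry $J_1$, $J_2$ and $J_1+J_2$. The only off-diagonal entries of $R$ that can be nonzero equal $M_{12}$ and $M_{21}$. So $R$ is symmetric by Lemma 12(i).

Let $c$ be the indicator of the cycle $0\to1\to3\to5\to0$. No member of this cycle sees $w_4$, so $(L^\top c)_4=0$. By Lemma 13, $L^\top c=0$. The entries at nodes $3$ and $5$ give

$$\Lambda_{\rm r}(J_1;1,u)+\Lambda_{\rm d}(J_1;u,v)=0,\tag{8}$$

$$\Lambda_{\rm r}(J_1;u,v)+\Lambda_{\rm d}(J_1+J_2;v,1)=0.\tag{9}$$

By (9), $\Lambda_{\rm r}(J_1;u,v)$ does not depend on $u$. Since $\mathcal U$ is open, we can vary $J_1$ slightly while keeping $J_1+J_2$ fixed. So $\Lambda_{\rm r}$ is also locally constant in $J_1$, and hence constant on $(0,\bar J)$.

We may therefore write $\Lambda_{\rm r}=K'(v)$ for a $C^1$ function $K$. Equation (8) then gives $\Lambda_{\rm d}=-K'(u)$. Consequently,

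$$\Lambda(J;u,v)=\Lambda(J;1,1)+K(v)-K(u)\qquad\text{for }0<J<\bar J.$$

The function $\Lambda(\cdot\,;1,1)$ maps $(0,\bar J)$ onto $\mathbb R$. With $\phi=f^1(\cdot\,;1,1)$, we obtain, for all arguments,

$$f^1(\ell;u,v)=\phi\big(\ell+K(u)-K(v)\big)<\bar J.\tag{10}$$

This is (3) for $d=1$.

*Step 3: members with several neighbors.* Fix $d\ge2$ and any local state $(\ell;u)$. By (2) and (10), each flow $J_k=f^d_k(\ell;u)$ is less than $\bar J$.

Consider the digraph formed by $d$ cycles $0\to k\to k'\to0$ that share only node $0$. Give node $0$ the local state $(\ell;u)$, and set $w_{k'}=1$. There is a balanced state in which cycle $k$ carries $J_k$. For distinct $k,m\in\{1,\dots,d\}$, we have $M_{km}=\partial f^d_k/\partial\ell_m$. By Lemma 12(i), $\partial f^d/\partial\ell$ is symmetric, and hence so is $R$.

Let $c$ be the indicator of cycle $k$, and let $e=(0,k)$. For $m\ne k$, no member of this cycle sees $w_{m'}$. So Lemma 13 again gives $L^\top c=0$. By Step 2, the entries at nodes $m$, $k$ and $0$ give

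$$L_{em}=0,\qquad L_{ek}=K'(u_k),\qquad L_{e0}=-K'(u_0).$$

Since $\partial J/\partial w=-RL$, this means

$$\frac{\partial f^d}{\partial u_k}=-K'(u_k)\frac{\partial f^d}{\partial\ell_k},\qquad\frac{\partial f^d}{\partial u_0}=K'(u_0)\sum_{k=1}^d\frac{\partial f^d}{\partial\ell_k}.$$

These equations hold at every local state. They say that $f^d$, written in the coordinates $(\zeta,u)$, does not depend on $u$. Its Jacobian in $\zeta$ is symmetric on all of $\mathbb R^d$, so it is a gradient. This proves (3).

*Step 4: $K$ is strictly increasing.* From (3) we get $C=M\operatorname{diag}(K'(w))$. Take two members and the balanced state $\ell=0$, $w=(u,u)$. Lemma 12(ii) with $x=(1,-1)$ gives $K'(u)\|Mx\|^2\ge0$. So $K$ is nondecreasing.

Suppose that $K$ is constant near $u$. Give both members the performance function $w_i^{-1/2}$, and start from a non-equilibrium state in the leaf of $\ell=0$. By (ii) and Lemma 11(i), the solution converges to the balanced state, which is the unique minimizer of $V$ on the leaf. By Lemma 7, $V$ is constant from some time on, and so it equals its minimum. The solution thus reaches the equilibrium in finite time, contrary to the uniqueness of solutions.

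*Step 5: $K(0^+)=-\infty$.* Otherwise, there is $b$ with $|K(u)-K(v)|\le b$ for all $u,v\in(0,1)$. Take the same two members with $W=1$ and $\ell_{21}=-\ell_{12}$, a relation that (1) preserves. While $\ell_{12}\ge b+1$, equation (10) gives

$$\dot w_1\le-\nu,\qquad\nu=\phi(1)-\phi(-1)>0.$$

During this time, $\ell_{12}$ decreases by at most $\int p_1\,dt\le\nu^{-1}\int_0^1u^{-1/2}du=2/\nu$. If $\ell_{12}(0)>b+1+2/\nu$, then $w_1$ reaches zero in finite time, contrary to (ii). ∎

Members need not use the same law, but they must use the same discount.

**Corollary 14** (Mixed teams). *Let each member choose its law from a given collection of local laws. All resulting teams satisfying Assumption 1 learn from all initial states if and only if every law in the collection satisfies Theorem 4(iii) with the same $K$.*

*Proof.* The proofs of Lemma 7 and Theorem 8 do not require members to share their potentials. This gives sufficiency.

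Conversely, each law is universal by itself. Lemma 13 applies to mixed teams, because each member can be copied together with its law. Consider a ring $1\to2\to3\to1$ carrying a small common flow. Let members $1$ and $2$ use a law with function $K$, and let member $3$ use a law with function $\hat K$. For $c=\mathbf 1$, the entries of $L^\top c$ at nodes $2$ and $3$ are $0$ and $K'(w_3)-\hat K'(w_3)$. So $K-\hat K$ is constant, and constants do not affect (3). ∎

## VI. Failure of Donor-Controlled Work Flows in a Team of Three

The necessity part of Theorem 4 uses arbitrarily large teams and tasks. For laws that ignore the recipient's workload, neither is needed.

**Theorem 15** (Failure to learn under donor control). *Consider the ring $1\to2\to3\to1$ with $W=1$. Let member $i$ send work at rate $g_i(a_{i,i+1},w_i)$, where $g_i\in C^2([0,1]^2)$ satisfies*

$$g_i(0,u)=g_i(a,0)=0,\qquad\partial_ag_i(a,u)>0\ \text{ for }u>0.$$

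*Then there are power law performance functions, with individual exponents, for which the team fails to learn from almost every state in a nonempty open set.*

*Proof.* Let $\psi_i(u)=\partial_ag_i(0,u)$. This function is $C^1$, positive for $u>0$, and zero at $u=0$. So $\psi_2'/\psi_2$ is unbounded above near $0$.

Put $w^*=(\frac{1-\eta}2,\eta,\frac{1-\eta}2)$ and $r_i=\psi_i'(w_i^*)/\psi_i(w_i^*)$. The numbers $r_1$ and $r_3$ stay bounded as $\eta\to0$. We can therefore fix $\eta$ with

$$r_2>12r_1+10r_3.$$

For small $\varepsilon>0$, define $a_i$ by $g_i(a_i,w_i^*)=\varepsilon$. This gives a balanced state, at which $R$ is diagonal with entries $a_i(1-a_i)\partial_ag_i$. As $\varepsilon\to0$, we have $a_i\to0$, and Taylor expansion in $a$ gives

$$R/\varepsilon\to I,\qquad \partial_ug_i(a_i,w_i^*)/\varepsilon\to r_i.$$

Take $x=(-3,1,2)$ and $y=Mx$. Then $y/\varepsilon\to3x$, so $x$ and $y$ have the same signs for small $\varepsilon$. However,

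$$\frac{x^\top Cy}{\varepsilon^2}=\frac1{\varepsilon^2}\sum_i(x_i-x_{i+1})\,\partial_ug_i\;y_i\;\longrightarrow\;3(12r_1-r_2+10r_3)<0.$$

By Lemma 12(ii), the state is not robust for small $\varepsilon$.

Fix such an $\varepsilon$ and a matrix $D$ that violates Definition 10. By continuity of roots, the same $D$ violates it at all nearby flow levels. So the power laws built in Lemma 11(ii) fail almost everywhere on each of the corresponding leaves. A leaf is labeled by $\ell_{12}+\ell_{23}+\ell_{31}$, which is continuous and strictly increasing in $\varepsilon$. These leaves therefore fill an open set, and Fubini's theorem completes the proof. ∎

The choice $g_i(a,u)=au$ is the donor-controlled flow of [1]. Here $r_i=1/w_i^*$, and any $\eta<1/45$ works. By [1, Theorem 10(iii)], the boundedness conjectured there must fail for some power laws with individual exponents. We make no claim about that flow when all exponents are equal.

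## VII. Conclusion

With replicator appraisals, a local law leads every strongly connected team to its optimal workload exactly when it applies a gradient rule to appraisals discounted as in Theorem 4(iii). The potential may vary between members, but the discount must be shared. Dividing each appraisal by the current workload is the simplest choice, and it comes with a polynomial time bound.

The characterization concerns monotone laws that must work for all team and task sizes. Other laws may succeed on a fixed network or for a restricted family of performance functions. It would be interesting to classify the laws that succeed on a given digraph, and to decide whether monotonicity can be dropped from the necessity proof.
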